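# A $2^{\sqrt M}$ Sample Barrier for Learning with Multilinear Spectral Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilinear spectral regularization learns a function of $M$ variables by grouping the variables into blocks and penalizing the singular values of the resulting unfoldings. We study how far the method can be improved through the choice of kernel, blocks and penalty. For translation invariant kernels on the torus, we show that about $2^{\sqrt M}$ samples are needed to learn any $M$-way interaction that stays away from rank one across each block. This holds for each individual target, even if the penalty is nonconvex and is chosen after seeing the data and the target. For exact recovery we allow arbitrary kernels, and obtain the optimal sample size $\Theta(M^{1/4}r^{\sqrt M})$ for trigonometric polynomials whose unfoldings all have rank $r\ge2$. For a plane wave we also find the optimal exponents for Gaussian kernels and for several nested partitions.

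## 1 Introduction

Low rank structure is one of the main tools against the curse of dimensionality. Building on spectral regularization for operators [1], Signoretto, De Lathauwer and Suykens [18] brought it to tensor product reproducing kernel Hilbert spaces (RKHSs) through the class of *multilinear spectral penalties* (MSPs). The user chooses a kernel for each of the $M$ variables, a partition of the variables into blocks, and a nondecreasing function of each singular value of each block unfolding. Kernel ridge regression, the sum of nuclear norms, the square norm [13] and multilinear rank constraints are all special cases. We ask how many samples the *best* member of this framework needs as $M$ grows. The answer is exponential in $\sqrt M$, already for the single function $\cos(x^{(1)}+\dots+x^{(M)})$, whose unfoldings all have rank two. For exact recovery, the rank-constrained penalty of [18] attains the optimal order once the variables are grouped into about $\sqrt M$ blocks.

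The closest lower bounds known to us are those of Oymak et al. [14], Mu et al. [13] and Kliesch et al. [11]. They concern recovery by combinations of norms, and rely on convexity. Nonconvex penalties on unfoldings have been developed as an alternative [21], and rank constraints are known to need about as many Gaussian measurements as the format has parameters [13, 16]. Our upper bounds are parameter counts of this kind. Our main contribution is the converse. A parameter count shows only that *some* low rank function is hard to learn. It does not prevent a well-tuned method from learning a given function quickly, as a kernel method does with its leading eigenfunctions. We show instead that every partition leaves a large subspace of rank-two functions. This subspace contains an interpolant of the data whose singular values are dominated by those of every accurate model. The resulting rates resemble those for bounded-depth circuits computing parity [9, 15], although the proofs are unrelated.

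Section 2 sets up the problem. Section 3 gives the lower bound and applies it to the heuristic of [18]. Section 4 shows that the bound is sharp up to polynomial factors. Sections 5 and 6 treat Gaussian kernels and nested partitions, and Section 7 concludes. Cited results and proofs are collected in the appendices.

## 2 Spectral Regularization on the Torus

### 2.1 Preliminaries

Let $M\ge2$, $[M]=\{1,\dots,M\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The inputs $x_1,\dots,x_N$ are independent and uniform on $\mathbb T^M$, and $L^2$ refers to the uniform probability measure. Each variable has a real RKHS $\mathcal H_m$ with kernel $k^{(m)}$. We put $\mathcal H_\beta=\otimes_{m\in\beta}\mathcal H_m$ and $\mathcal H=\mathcal H_{[M]}$, with norm $\|\cdot\|$.

The unfolding $M_\beta(f):\mathcal H_{\beta^c}\to\mathcal H_\beta$ is the Hilbert–Schmidt operator determined by $M_\beta(u\otimes v)=\langle v,\cdot\rangle u$. Its rank, $\operatorname{rank}_\beta(f)$, is the dimension of the span of the functions obtained from $f$ by freezing the variables outside $\beta$. Its singular values are $\sigma^\beta_1(f)\ge\sigma^\beta_2(f)\ge\cdots$. We write $\bar\sigma^\beta_r(f)$ when $L^2$ inner products are used instead. For bounded operators $A$ and $A'$ acting on the variables in $\beta$ and $\beta^c$,

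$$\sigma_r^\beta\big((A\otimes A')f\big)\le\|A\|\,\|A'\|\,\sigma_r^\beta(f).\tag{1}$$

Unless stated otherwise, $C$ denotes an absolute constant.

### 2.2 Translation Invariant Kernels

A continuous translation invariant kernel has the form $k^{(m)}(t,t')=\sum_{j\in\mathbb Z}\kappa_{m,j}e^{ij(t-t')}$, with summable $\kappa_{m,j}=\kappa_{m,-j}\ge0$. In terms of the Fourier coefficients $c_j(f)$,

$$\|f\|^2=\sum_{j\in\mathbb Z^M}\frac{|c_j(f)|^2}{\prod_m\kappa_{m,j_m}}.\tag{2}$$

Viewing $\mathbb T$ as the unit circle in $\mathbb R^2$, this covers the linear, polynomial and Gaussian-RBF kernels. A *peak frequency* $\omega_m$ is a maximizer of $\kappa_{m,j}$ over $j\ge1$. We put $\Lambda=\prod_m\kappa_{m,\omega_m}$.

Let $\Pi$ be the projection that keeps the Fourier modes with all $j_m\ne0$. Thus $\Pi f$ is the $M$-way interaction term in the ANOVA decomposition of $f$.

### 2.3 Problem Formulation

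Until Section 6, $\mathcal B$ is a partition of $[M]$ into $Q\ge2$ blocks, fixed before sampling.

**Definition 1.** *A penalty $\Omega:\mathcal H\to[0,\infty]$ is* monotone *if $\Omega(g)\le\Omega(f)$ whenever $\sigma_r^\beta(g)\le\sigma_r^\beta(f)$ for all $r$ and all $\beta\in\mathcal B$. It is* strict *if moreover $\Omega(g)<\Omega(f)$ whenever, in addition, $\Omega(f)<\infty$ and $\sigma_1^\beta(g)<\sigma_1^\beta(f)$ for all $\beta\in\mathcal B$.*

Every MSP of [18, Definition 1] is monotone. So is the penalty of [17], which is not an MSP. The main examples in [18] are the strict penalties

$$\Omega(f)=\begin{cases}\sum_{\beta\in\mathcal B}\sum_r\sigma_r^\beta(f)^p,&\text{if }\operatorname{rank}_\beta(f)\le R_\beta\text{ for all }\beta\in\mathcal B,\\ \infty,&\text{otherwise,}\end{cases}\tag{3}$$

with $p\in\{1,2\}$ and $R_\beta\le\infty$. We study

$$\min_{f\in\mathcal H}\ \sum_{n\in[N]}l\big(y_n,f(x_n)\big)+\lambda\,\Omega(f),\tag{4}$$

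where $\Omega$ is monotone, $\lambda>0$, and the loss takes values in $[0,\infty]$ with $l(y,y)=0$. The *indicator loss* is infinite whenever its arguments differ.

We say that (4) *learns $f_*$ to accuracy $\varepsilon$* if it has solutions and all of them are within $\varepsilon$ of $f_*$ in $L^2$. *Exact recovery* means that $f_*$ is the only solution. In both cases the labels are $y_n=f_*(x_n)$, unless stated otherwise.

### 2.4 The Plane Wave: an Example

Let

$$w(x)=\sqrt2\cos\big(x^{(1)}+\dots+x^{(M)}\big).$$

Then $\|w\|_{L^2}=1$ and $\Pi w=w$. By the addition formula, every unfolding has rank two, with $\bar\sigma_1^\beta(w)=\bar\sigma_2^\beta(w)=1/\sqrt2$.

This function is easy to identify. It belongs to the family $\operatorname{Re}\prod_m(a_m\cos x^{(m)}+b_m\sin x^{(m)})$ with $a_m,b_m\in\mathbb C$, and $4M+1$ samples single it out in that family (Lemma 4). Table 1 shows the cost of learning it through (4).

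Table 1: Least $N$ for which the best choice of kernels, blocks and penalty learns $w$ with probability at least $1/2$. The accuracy $\varepsilon\in(0,1/\sqrt2)$ is fixed, and $c>0$ depends only on $\varepsilon$.

| *setting* | *goal* | *sample size* |
|---|---|---|
| translation invariant kernels | accuracy $\varepsilon$ | between $c\,2^{\sqrt M}$ and $CM^{1/4}2^{\sqrt M}$ |
| arbitrary kernels | exact | $\Theta(M^{1/4}2^{\sqrt M})$ |
| Gaussian mixture kernels | accuracy $\varepsilon$ | $2^{(1/2+o(1))\sqrt{M\log_2M}}$ |
| translation invariant kernels, $k$ nested partitions | accuracy $\varepsilon$ | between $c\,2^{M^{1/(k+1)}}$ and $CkM\,2^{M^{1/(k+1)}}$ |

## 3 Solutions Below the Barrier

### 3.1 General Targets

We measure how far the $M$-way interaction of $f$ is from factorizing across a block by

$$\tau(f)=\min_{\beta\in\mathcal B}\bar\sigma_2^\beta(\Pi f).$$

**Definition 2.** *Problem (4)* collapses at level $\delta$ *if both of the following hold.*

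1. *If it has a solution, then it has a solution $\hat f$ with $\tau(\hat f)\le\delta$.*
2. *If $\Omega$ is strict and the optimal value is finite, then every solution has $\tau(\hat f)\le\delta$.*

**Theorem 1** (the barrier). *Fix $\mathcal B$ and positive integers $\omega_1,\dots,\omega_M$. Let $\mu=\lceil\sqrt M\rceil$ and $N\le2^\mu$. With probability at least*

$$1-C\sqrt{\mu N2^{-\mu}}-C\mu\,2^{-\mu/42}$$

*over the inputs, problem (4) collapses at level*

$$\delta=\Big(2^{1-\mu}\sum_{n\in[N]}y_n^2\Big)^{1/2}.$$

*This holds simultaneously for all translation invariant kernels with peak frequencies $\omega_m$, all labels, all monotone penalties, all losses and all $\lambda$.*

*Proof.* Given in Appendix B.4. □

Collapse is incompatible with accuracy.

**Corollary 1.** *If $\tau(\hat f)\le\delta$, then for every $f_*\in L^2$,*

$$\|\hat f-f_*\|_{L^2}^2\ \ge\ \min_{\beta\in\mathcal B}\ \sum_{r\ge2}\big(\bar\sigma_r^\beta(\Pi f_*)-\delta\big)_+^2 .$$

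*Proof.* The projection $\Pi$ is a contraction in $L^2$. Apply Mirsky's inequality (Appendix A) to the unfoldings of $\Pi\hat f$ and $\Pi f_*$ at a block attaining $\tau(\hat f)$. □

For example, fix $r$ and let $f_*=r^{-1/2}\sum_{i\le r}\otimes_mu_{m,i}$, where $u_{m,1},\dots,u_{m,r}$ are orthonormal in $L^2$ and have mean zero. Suppose that $N=o(2^{\sqrt M}/\sqrt M)$ and that the labels have bounded second moment. Then, with probability tending to one, the mean squared error is at least $1-1/r-o(1)$. The zero function has error $1$.

The theorem rests on three lemmas. The first reduces it to the construction of one interpolant.

**Lemma 1.** *Let the kernels be translation invariant with $\Lambda>0$. Suppose that $g\in\mathcal H$ satisfies $g(x_n)=y_n$ for all $n$, $\operatorname{rank}_\beta(g)\le2$ for all $\beta\in\mathcal B$, and $\|g\|\le\delta\Lambda^{-1/2}$. Then (4) collapses at level $\delta$.*

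*Proof.* Given in Appendix B.1. □

Call a partition $\mathcal P=\{\pi_1,\dots,\pi_\mu\}$ of $[M]$ *hidden from $\mathcal B$* if, for every $\beta\in\mathcal B$, either $\beta$ or $\beta^c$ lies within one part of $\mathcal P$. Put $z_\pi(x)=\sum_{m\in\pi}\omega_mx^{(m)}$ and

$$\mathcal W=\bigotimes_{i\in[\mu]}\operatorname{span}\{\cos z_{\pi_i},\ \sin z_{\pi_i}\}.\tag{5}$$

This space has dimension $2^\mu$.

**Lemma 2.** *Every partition $\mathcal B$ has a hidden partition with $\lceil\sqrt M\rceil$ parts. For any hidden partition, if $\Lambda>0$, every $g\in\mathcal W$ satisfies $\|g\|=\Lambda^{-1/2}\|g\|_{L^2}$ and $\operatorname{rank}_\beta(g)\le2$ for all $\beta\in\mathcal B$.*

*Proof.* Given in Appendix B.2. □

**Lemma 3.** *Let $N\le2^\mu$. With the probability stated in Theorem 1, every $y\in\mathbb R^N$ has an interpolant $g\in\mathcal W$ with $\|g\|_{L^2}^2\le2^{1-\mu}\sum_ny_n^2$.*

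*Proof.* Given in Appendix B.3. □

### 3.2 An Explicit Bound for the Plane Wave

For $w$, symmetry removes the factor $\mu$ and the unspecified constants.

**Proposition 1.** *Fix $\mathcal B$ and $\varepsilon<1/\sqrt2$, and let $\mu=\lceil\sqrt M\rceil$. Outside an event of probability at most*

$$N2^{-\mu}\big(1/\sqrt2-\varepsilon\big)^{-2},$$

*no choice of translation invariant kernels, monotone penalty, loss and $\lambda$ learns $w$ to accuracy $\varepsilon$.*

*Proof.* Given in Appendix B.5. □

**Remark 1.** The proofs of Theorem 1 and Proposition 1 apply to any family $\mathcal B$ of nonempty proper subsets of $[M]$, and to any $\mu$ for which $\mathcal B$ has a hidden partition with $\mu$ parts.

### 3.3 Link with the Mlrank-SNN Heuristic

For computation, [18, Eq. (74)] uses a Tucker parametrization $f=c\times_1U^{(1)}\cdots\times_QU^{(Q)}$. The $R_q$ columns of $U^{(q)}$ lie in the span $\mathcal V_q\subseteq\mathcal H_{\beta_q}$ of the block kernel sections at the data. The objective is

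$$\frac1{2\lambda}\sum_n\big(y_n-f(x_n)\big)^2+\frac12\sum_{q\in[Q]}\Big(\|U^{(q)}M_q(c)\|_{\rm HS}^2+\prod_{j\ne q}\|U^{(j)}\|_{\rm HS}^2\Big).\tag{6}$$

This penalty is not defined through singular values, but it meets the same barrier.

**Proposition 2.** *Let the kernels be translation invariant, let all $R_q\ge2$, and let $y_n=w(x_n)$. Any measurable choice $\hat f$ of a global minimizer of (6) satisfies $\mathbb E\langle\hat f,w\rangle_{L^2}^2\le N2^{-\sqrt M}$.*

*Proof.* Given in Appendix B.6. □

## 4 Sharpness of the Barrier

### 4.1 Exact Recovery with Arbitrary Kernels

Let $f_*\ne0$ be a trigonometric polynomial. Let $E_m$ be the span of the functions obtained from it by freezing all variables except the $m$th. Put

$$r_\beta=\operatorname{rank}_\beta(f_*),\qquad d_\beta=\prod_{m\in\beta}\dim E_m,\qquad D=\prod_{\beta\in\mathcal B}r_\beta+\sum_{\beta\in\mathcal B}r_\beta(d_\beta-r_\beta).\tag{7}$$

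The next result shows that a plain rank constraint is almost optimal for every such target.

**Theorem 2** (exact recovery).

1. *Fix arbitrary factor kernels. If $N\le D-\sum_{\beta\in\mathcal B}r_\beta(r_\beta+1)/2$, then almost surely no monotone penalty, loss and $\lambda$ recover $f_*$ exactly.*
2. *If $N\ge D+1$ and $\mathcal H_m=E_m$ for all $m$, then almost surely the penalty (3) with $R_\beta=r_\beta$ and the indicator loss recover $f_*$ exactly.*

*Proof.* Given in Appendix B.8. □

There are finitely many partitions, so part 1 remains valid if $\mathcal B$ is chosen after sampling.

**Corollary 2.** *Fix $r\ge2$, and suppose that $\operatorname{rank}_\beta(f_*)=r$ for every nonempty proper $\beta\subset[M]$. The least sample size for exact recovery, over all kernels, partitions and monotone penalties, is $\Theta(M^{1/4}r^{\sqrt M})$. The constants depend only on $r$.*

*Proof.* Given in Appendix B.9. □

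Part 2 of the theorem uses a version of generic identifiability (see, e.g., [5]) for point evaluations.

**Lemma 4.** *Let $V$ be a semialgebraic cone of dimension at most $D$ in a finite dimensional space of trigonometric polynomials, and let $f_*\in V$. If $N\ge D+1$, then almost surely there is $C_X<\infty$, depending on the inputs, such that*

$$\|g-f_*\|_{L^2}\le C_X\max_n|g(x_n)-f_*(x_n)|\qquad\text{for all }g\in V.$$

*Proof.* Given in Appendix B.7. □

### 4.2 Noisy Labels

The upper bound for the plane wave does not depend on exact labels.

**Proposition 3.** *Suppose that the pairs $(x_n,y_n)$ are i.i.d., with $\mathbb E[y\mid x]=w(x)$ and $|y|\le B$. For every $\varepsilon>0$, some MSP with the kernel $2\cos(t-t')$ and the quadratic loss learns $w$ to accuracy $\varepsilon$ with probability at least $0.99$, provided that $N\ge C(B,\varepsilon)\,M^{1/4}2^{\sqrt M}\log M$.*

*Proof.* Given in Appendix B.10. □

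## 5 Gaussian Kernels

Call a translation invariant kernel a *Gaussian mixture* if $\kappa_{m,j}=\int e^{-aj^2}\,d\nu_m(a)$ for a finite nonzero positive measure $\nu_m$ on $(0,\infty)$. Examples are the periodic Gaussian kernel $\kappa_{m,j}=e^{-aj^2}$ and the periodic Matérn kernels $\kappa_{m,j}=(1+aj^2)^{-s}$, $s>1/2$. By the Hartman–Watson representation of the von Mises law [8], the Gaussian-RBF kernel of $\mathbb R^2$ restricted to the circle is another.

For this class the barrier is higher, even if a separate width is tuned for each variable.

**Theorem 3.** *Let $L=\frac12\sqrt{M\log_2M}$, fix $\eta\in(0,1)$, and let $M\to\infty$.*

1. *If $N\le2^{(1-\eta)L}$, then with probability $1-o(1)$ problem (4) collapses at level $o(1)\cdot(\frac1N\sum_ny_n^2)^{1/2}$. This holds simultaneously for all Gaussian mixture kernels, labels, monotone penalties, losses and $\lambda$. The $o(1)$ terms do not depend on $\mathcal B$.*
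2. *If $N\ge2^{(1+\eta)L}$ and $M$ is large, then for every $\varepsilon>0$ some periodic Gaussian kernel and some penalty (3), with the indicator loss, learn $w$ to accuracy $\varepsilon$ with probability at least $0.99$.*

*Proof.* Given in Appendix B.11. □

## 6 Nested Partitions

One way past the barrier is to penalize more than one partition, as in hierarchical tensor formats [7]. Let $\mathcal B$ now be the union of $k$ partitions, each with at least two blocks and each refining the previous one. Definition 1 applies unchanged.

**Theorem 4.** *Let $\mu=\lceil M^{1/(k+1)}\rceil$. For every such $\mathcal B$, Theorem 1 and Proposition 1 hold with this value of $\mu$. Conversely, for a suitable $\mathcal B$, the kernel $2\cos(t-t')$, the penalty (3) with $R_\beta=2$ and the indicator loss almost surely recover $w$ exactly when $N>(k+1)M2^{\mu+1}$.*

*Proof.* Given in Appendix B.12. □

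In particular, the number of levels needed for a polynomial sample size is $(1+o(1))\log M/\log\log M$.

## 7 Conclusion

With suitable blocks, multilinear spectral penalties learn the plane wave from $2^{\sqrt M}$ samples up to polynomial factors, and no other monotone function of the same singular values does substantially better. A real improvement needs a different ingredient, such as further levels of unfoldings.

Some questions remain. Our lower bounds at constant accuracy assume translation invariant kernels and blocks fixed in advance, and they leave a gap of $M^{1/4}$ for the plane wave. The result for exact recovery has none of these limitations. The upper bounds concern global minimizers and do not provide efficient algorithms.

## A Results Used from the Literature

**Mirsky's inequality.** Hilbert–Schmidt operators satisfy $\sum_r(\sigma_r(A)-\sigma_r(A'))^2\le\|A-A'\|_{\rm HS}^2$.

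**Matrices with independent columns** [20, Theorem 5.62]. Let $A$ be a $d\times N$ matrix with $N\le d$. Suppose that its columns $A_n$ are independent, with $\mathbb EA_nA_n^\top=I$ and $\|A_n\|^2=d$. Then

$$\mathbb E\Big\|\frac1dA^\top A-I\Big\|\le C\sqrt{\gamma\ln N},\qquad\gamma=\mathbb E\max_n\sum_{n'\ne n}\frac{\langle A_n,A_{n'}\rangle^2}{d^2}.\tag{8}$$

**Semialgebraic sets** [4, Chapter 2]. A semialgebraic set is a finite union of connected semialgebraic analytic manifolds. Its closure and its polynomial images are semialgebraic and have no larger dimension.

**Uniform convergence** ([2, Chapters 8 and 11] and [19, Theorems 2.6.7 and 2.14.1]). Suppose that, for each $x$, $f_\theta(x)$ is a polynomial of degree at most $\ell$ in $\theta\in\mathbb R^P$. The class of the $f_\theta$ clipped to $[-B,B]$ has pseudo-dimension at most $CP\log(2\ell)$. For labels in $[-B,B]$, the expected largest difference between empirical and true quadratic risk over this class is at most $CB^2\sqrt{P\log(2\ell)/N}$.

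## B Proofs

### B.1 Proof of Lemma 1

By (2), $\Pi$ is a tensor product of maps $\mathcal H_m\to L^2(\mathbb T)$ with norms $\kappa_{m,\omega_m}^{1/2}$. Hence (1) gives

$$\bar\sigma_r^\beta(\Pi f)\le\Lambda^{1/2}\sigma_r^\beta(f)\qquad\text{for all }f\in\mathcal H.\tag{9}$$

In particular, $\tau(g)\le\Lambda^{1/2}\|g\|\le\delta$.

Suppose that $f$ is a solution with $\tau(f)>\delta$. For every $\beta\in\mathcal B$,

$$\sigma_1^\beta(f)\ge\sigma_2^\beta(f)>\delta\Lambda^{-1/2}\ge\|g\|\ge\sigma_1^\beta(g)\ge\sigma_2^\beta(g),$$

and the remaining singular values of $g$ vanish. Thus $\Omega(g)\le\Omega(f)$. Since $g$ has zero loss, it is also a solution. If $\Omega$ is strict and the optimal value is finite, then $g$ has a smaller objective than $f$, so no such $f$ exists. □

### B.2 Proof of Lemma 2

The partition $\mathcal B$ is hidden from itself. For any block $\beta$, the partition consisting of $\beta^c$ and the singletons of $\beta$ is also hidden. Since $Q\max_\beta|\beta|\ge M$, one of these has at least $\lceil\sqrt M\rceil$ parts. Merging parts keeps a partition hidden, so this number can be attained exactly.

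Every Fourier mode of $g\in\mathcal W$ has $|j_m|=\omega_m$ for all $m$. The norm identity therefore follows from (2).

If $\beta$ lies within one part, then freezing the variables outside $\beta$ gives an element of $\operatorname{span}\{\cos z_\beta,\sin z_\beta\}$. So $\operatorname{rank}_\beta(g)\le2$. If $\beta^c$ lies within one part, use $\operatorname{rank}_\beta(g)=\operatorname{rank}_{\beta^c}(g)$. □

### B.3 Proof of Lemma 3

Put $d=2^\mu$ and $z_{n,i}=z_{\pi_i}(x_n)$. These angles are independent and uniform. In the natural $L^2$-orthonormal basis of $\mathcal W$, evaluation at $x_n$ is represented by

$$A_n=\otimes_{i\in[\mu]}\big(\sqrt2\cos z_{n,i},\ \sqrt2\sin z_{n,i}\big).$$

These vectors satisfy the hypotheses of (8), and

$$\xi_{nn'}:=\langle A_n,A_{n'}\rangle^2/d^2=\prod_i\cos^2(z_{n,i}-z_{n',i}).$$

For $n\ne n'$ we have $\mathbb E[\xi_{nn'}\mid x_n]=1/d$. For a uniform angle $z$,

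$$\mathbb E\cos^{42}z=\binom{42}{21}4^{-21}\le(21\pi)^{-1/2}<1/8,$$

so $\mathbb E\xi_{nn'}^{21}\le d^{-3}$.

We bound $\gamma$ by splitting at $t=d^{-1/21}$. The terms larger than $t$, summed over all pairs, have expectation at most $N^2d^{-3}t^{-20}\le t$.

Let $S_n$ be the sum of the terms $\xi_{nn'}\le t$ with $n'\ne n$. Given $x_n$, the summands are independent. Since $e^s\le1+2s$ on $[0,1]$, we get $\mathbb Ee^{S_n/t}\le e^{2N/(dt)}$. Jensen's inequality then gives

$$\mathbb E\max_nS_n\le t\ln\sum_n\mathbb Ee^{S_n/t}\le t\ln N+2N/d.$$

As $\ln N\le\mu$, we conclude that $\gamma\le2N/d+(1+\mu)d^{-1/21}$.

By (8) and Markov's inequality, $A^\top A\succeq(d/2)I$ with the stated probability. On this event, the coefficient vector $A(A^\top A)^{-1}y$ defines an interpolant with squared $L^2$ norm $y^\top(A^\top A)^{-1}y\le(2/d)\sum_ny_n^2$. □

### B.4 Proof of Theorem 1

Fix a hidden partition with $\mu$ parts. The space $\mathcal W$, and hence the event in Lemma 3, depends on the kernels only through their peak frequencies. If $\Lambda=0$, then $\tau$ vanishes on $\mathcal H$ and there is nothing to prove. Otherwise, by Lemma 2, the interpolant of Lemma 3 satisfies the hypotheses of Lemma 1. □

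### B.5 Proof of Proposition 1

In this proof and the next, take all $\omega_m=1$ and $\Lambda=\prod_m\kappa_{m,1}$. Replace $\Pi$ by the projection onto the modes with all $|j_m|=1$. Inequality (9), Lemmas 1 and 2 and Corollary 1 then hold with the same proofs, whether or not $1$ is a peak frequency. If $\Lambda=0$, all of $\mathcal H$ is orthogonal to $w$ in $L^2$, so we may assume $\Lambda>0$.

Regard $\mathcal W$ as a space of functions of $z=(z_{\pi_1},\dots,z_{\pi_\mu})\in\mathbb T^\mu$, with the $L^2$ inner product. It contains $w$. Let $P$ be the orthogonal projection onto the span of the representers of the $N$ evaluations. Then $g=Pw$ interpolates the data and does not depend on the kernels.

We average as in dimension lower bounds for linear methods (see, e.g., [10]). The law of the sample is invariant under translations and coordinate reflections of $\mathbb T^\mu$, so $\mathbb EP$ commutes with both. Translations force $\mathbb EP$ to be diagonal in the characters $e^{is\cdot z}$, $s\in\{\pm1\}^\mu$. Reflections force the diagonal entries to be equal. Since $\operatorname{tr}P\le N$,

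$$\mathbb E\|g\|_{L^2}^2=\langle w,(\mathbb EP)w\rangle_{L^2}\le N2^{-\mu}.\tag{10}$$

By Markov's inequality, $\delta:=\|g\|_{L^2}<1/\sqrt2-\varepsilon$ outside an event of the stated probability. Then Lemma 1 and Corollary 1 show that any nonempty solution set contains a function at distance at least $1/\sqrt2-\delta>\varepsilon$ from $w$. □

### B.6 Proof of Proposition 2

Again we may assume $\Lambda>0$. Let $\Psi$ denote the penalty in (6).

A real function $h_q\in\mathcal H_{\beta_q}$ has Fourier coefficients of equal modulus at $\pm(1,\dots,1)$. By (2), this modulus is at most $(\frac12\prod_{m\in\beta_q}\kappa_{m,1})^{1/2}\|h_q\|$. Therefore

$$|\langle\otimes_qh_q,w\rangle_{L^2}|\le2^{(1-Q)/2}\Lambda^{1/2}\prod_q\|h_q\|.\tag{11}$$

For each $q$, write $f=\sum_ia_i\otimes b_i$. Here the $a_i$ are the columns of $U^{(q)}M_q(c)$, and each $b_i$ is a product of one column from every other factor. Since $\sum_i\|b_i\|^2=\prod_{j\ne q}\|U^{(j)}\|_{\rm HS}^2$, the $q$th term of $\Psi$ is at least $\sum_i\|a_i\|\|b_i\|$. With (11), this gives

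$$\Psi\ge Q\,2^{(Q-1)/2}\Lambda^{-1/2}|\langle f,w\rangle_{L^2}|.\tag{12}$$

Now take $g=Pw$ from Appendix B.5. Its block ranks are at most two. So for every $t>0$ it has a Tucker representation in which each factor has two orthogonal columns of norm $t$, the other columns vanish, and the core has norm $t^{-Q}\|g\|$. This representation has

$$\Psi=\tfrac Q2\big(t^{2-2Q}\|g\|^2+2^{Q-1}t^{2Q-2}\big),$$

with infimum $Q\,2^{(Q-1)/2}\|g\|$ over $t$. Projecting the columns onto the spaces $\mathcal V_q$ preserves the values at the data and does not increase $\Psi$. Hence the optimal value of (6) is at most $Q\,2^{(Q-1)/2}\Lambda^{-1/2}\|g\|_{L^2}$.

By (12), $|\langle\hat f,w\rangle_{L^2}|\le\|g\|_{L^2}$. The claim follows from (10). □

### B.7 Proof of Lemma 4

Let $Z$ be the closure of $V+\mathbb Rf_*$. It is a closed semialgebraic cone of dimension at most $D+1$. Let $Z_n$ be the set of its nonzero elements that vanish at $x_1,\dots,x_n$.

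Condition on these inputs. Decompose $Z_n$ into finitely many connected analytic manifolds, and choose one element of each. A nonzero trigonometric polynomial vanishes on a null set, so almost surely none of the chosen elements vanishes at $x_{n+1}$. On each manifold, $h\mapsto h(x_{n+1})$ is then analytic and not identically zero. Its zero set is therefore empty or of smaller dimension.

It follows that $Z_N$ is almost surely finite. It is invariant under positive scaling and does not contain zero, so it is empty. By compactness, $\max_n|h(x_n)|$ has a positive minimum on the $L^2$ unit sphere of $Z$. Apply this to $h=g-f_*$. □

### B.8 Proof of Theorem 2

*Part 1.* We may assume $f_*\in\mathcal H$, which implies $E_m\subseteq\mathcal H_m$. We work in $\otimes_mE_m$ with the RKHS inner products. Let $U_\beta$ be the range of $M_\beta(f_*)$, and let $U_\beta^\perp$ be its orthogonal complement in $\otimes_{m\in\beta}E_m$. We use the standard chart for tensors of fixed multilinear rank (cf. [12]):

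$$\Phi(c,B)=\Big(\bigotimes_{\beta\in\mathcal B}(I+B_\beta)\Big)c,\qquad c\in\bigotimes_{\beta\in\mathcal B}U_\beta,\quad B_\beta:U_\beta\to U_\beta^\perp .$$

Its domain has dimension $D$. Its differential at $(f_*,0)$ is

$$d\Phi(\dot c,\dot B)=\dot c+\sum_\beta f_*\times_\beta\dot B_\beta,$$

where $\times_\beta$ applies an operator to the block $\beta$. The summands are mutually orthogonal and $M_\beta(f_*)$ maps onto $U_\beta$. Hence $d\Phi$ is injective.

Let $T$ be the space of directions $(\dot c,\dot B)$ with

$$M_\beta(\dot c)M_\beta(f_*)^*+M_\beta(f_*)M_\beta(\dot c)^*=0\qquad\text{for all }\beta\in\mathcal B.\tag{13}$$

The left side is a symmetric operator on $U_\beta$, so $\dim T\ge D-\sum_\beta r_\beta(r_\beta+1)/2\ge N$. Thus $d\Phi(T)$ is a fixed space of trigonometric polynomials of dimension at least $N$. For each $n\le N$ it contains a nonzero element that vanishes at $x_1,\dots,x_{n-1}$, and almost surely this element does not vanish at $x_n$. So evaluation maps $d\Phi(T)$ onto $\mathbb R^N$ almost surely.

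On this event, choose $v\in T$ with $d\Phi(v)(x_n)=f_*(x_n)$ for all $n$. The map $(c,B)\mapsto(\Phi(c,B)(x_n))_n$ is a submersion at $(f_*,0)$, and $v-(f_*,0)$ lies in the kernel of its differential. There is therefore a smooth curve $(c_t,B_t)$ from $(f_*,0)$, with this initial velocity, along which $f_t=\Phi(c_t,B_t)$ interpolates the data.

The operator $G_\beta=M_\beta(f_*)M_\beta(f_*)^*$ is positive definite on $U_\beta$. By (13), for small $t>0$,

$$M_\beta(c_t)M_\beta(c_t)^*=(1-2t)G_\beta+O(t^2)\preceq(1-t)G_\beta .$$

Since $B_{t,\beta}$ maps into $U_\beta^\perp$, the map $I+B_{t,\beta}$ has norm $1+O(t^2)$ on $U_\beta$. Now (1) gives

$$\sigma_r^\beta(f_t)\le(1+O(t^2))\sqrt{1-t}\ \sigma_r^\beta(f_*)\qquad\text{for all }r\text{ and all }\beta\in\mathcal B.$$

For small $t>0$ the factor is less than one. So $f_t\ne f_*$, and $f_t$ has no larger objective than $f_*$ for every monotone penalty.

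*Part 2.* The elements of $\otimes_mE_m$ with block ranks at most $r_\beta$ form a semialgebraic cone. Each is specified by one $r_\beta$-dimensional subspace per block and a core, so the cone has dimension at most $D$. By Lemma 4, $f_*$ is almost surely the only function with finite objective. □

### B.9 Proof of Corollary 2

Here $D=r^Q+r\sum_\beta r^{|\beta|}-Qr^2$, and the two thresholds in Theorem 2 differ by $O(Mr^2)$. It suffices to show that the minimum of $r^Q+\sum_\beta r^{|\beta|}$ over partitions has order $M^{1/4}r^{\sqrt M}$. Let $M$ be large, and put

$$u=\tfrac14\log_rM,\qquad Q_0=\sqrt M+u,\qquad\text{so that}\quad M/Q_0=\sqrt M-u+u^2/Q_0.$$

If $Q\ge Q_0$, then $r^Q\ge M^{1/4}r^{\sqrt M}$. If $Q\le Q_0$, we use convexity and the fact that $Qr^{M/Q}$ decreases for $Q\le M\ln r$:

$$\sum_\beta r^{|\beta|}\ge Qr^{M/Q}\ge Q_0r^{M/Q_0}\ge M^{1/4}r^{\sqrt M}.$$

For a balanced partition into $\lceil Q_0\rceil$ blocks, both terms are $O(M^{1/4}r^{\sqrt M})$. □

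### B.10 Proof of Proposition 3

Use the balanced partition of Appendix B.9 with $r=2$. For the kernel $2\cos(t-t')$, the RKHS norm equals the $L^2$ norm. Let $\Omega(f)=0$ if $\sigma_1^\beta(f)\le1/\sqrt2$ and $\sigma_3^\beta(f)=0$ for all blocks, and let $\Omega(f)=\infty$ otherwise. This is an MSP. Its feasible set is compact, contains $w$, and lies in the unit ball.

Feasible functions are polynomials of degree $Q+1$ in $P=O(M^{1/4}2^{\sqrt M})$ Tucker parameters. Let $\tilde f$ be a solution $\hat f$ clipped to $[-B,B]$. Clipping does not increase the empirical risk and leaves $w$ unchanged. So the empirical risk of $\tilde f$ is at most that of $w$. By uniform convergence, with probability at least $0.99$, every solution satisfies

$$\rho^2:=\|\tilde f-w\|_{L^2}^2\le CB^2\sqrt{P\log M/N}.$$

Pointwise, $\hat f^2\ge\tilde f^2+(\hat f-\tilde f)^2$. Hence $\|\hat f-\tilde f\|_{L^2}^2\le1-\|\tilde f\|_{L^2}^2\le2\rho$, and $\|\hat f-w\|_{L^2}\le\rho+\sqrt{2\rho}$. □

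### B.11 Proof of Theorem 3

*Part 1.* Gaussian mixtures have peak frequency $1$ and $\Lambda>0$. If $Q\ge L$, apply Remark 1 with $\mu=\lceil L\rceil$. So assume $Q<L$. By scaling the labels, it suffices to treat $\sum_ny_n^2\le N$ and to construct an interpolant with block ranks at most one and norm $o(1)\Lambda^{-1/2}$. Lemma 1 then applies.

*Step 1: chunks and groups.* Put

$$\theta=\eta/3,\qquad b=\lfloor(1-\theta)M/L\rfloor,\qquad u=\lceil2/\theta\rceil,\qquad v=\lceil(u+1)/\theta\rceil.$$

The blocks contain $\sum_\beta\lfloor|\beta|/b\rfloor\ge M/b-Q\ge\theta L$ disjoint sets of $b$ variables, each inside one block. Call these sets *chunks*. Form $G=\lfloor\theta L/(u+v)\rfloor$ disjoint groups of $u+v$ chunks each.

Put $J=\lfloor\sqrt G/2\rfloor=M^{1/4+o(1)}$ and $\Delta=(2J+1)^b$. Since $L^2=\frac14M\log_2M$, we have $\log_2\Delta=(1-\theta+o(1))L$. As $(1-\theta)^2>1-\eta$, for large $M$

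$$2N\le\Delta^{1-\theta}.\tag{14}$$

For a chunk $S$, let $T_S$ be the space of real trigonometric polynomials in its variables with degree at most $J$ in each. It has dimension $\Delta$. With the $L^2$ inner product, its evaluation representers $\phi(x)$ satisfy $\|\phi(x)\|_{L^2}^2=\Delta$ and $\mathbb E\,\phi(x)\otimes\phi(x)=I$.

*Step 2: fitting the labels.* Call $n$ *isolated in $S$* if some $p_n\in T_S$ with $\|p_n\|_{L^2}^2\le2/\Delta$ equals one at $x_n$ and zero at the other inputs.

Project $\phi(x_n)$ onto the span of the other representers, and let $e$ be the residual. The projection has expected squared norm at most $N$. So $\|e\|_{L^2}^2\ge\Delta/2$, except with probability at most $2N/\Delta\le\Delta^{-\theta}$. When this holds, $p_n=e/\|e\|_{L^2}^2$ isolates $n$.

Different chunks involve independent coordinates. Hence, except with probability at most $GN\Delta^{-\theta u}\le G/\Delta=o(1)$, every $n$ is isolated in one of the first $u$ chunks of every group. We work on this event.

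Fix any group, and assign each $n$ to one of its first $u$ chunks in which $n$ is isolated. Put

$$h_S=1+\sum_{n\text{ assigned to }S}(y_n-1)p_n .$$

The product of these $u$ functions interpolates $y$. By (14), $\|h_S\|_{L^2}\le1+2N\sqrt{2/\Delta}\le\sqrt\Delta$ for large $M$.

*Step 3: shrinking the norm.* Let $S$ be one of the other $v$ chunks of the group. In the complexification of $T_S$, let $P$ be the projection onto the span of the $N$ representers. The $\Delta$ characters $e_j$ satisfy $\sum_j\|Pe_j\|_{L^2}^2=\operatorname{tr}P\le N$. So one of them has $\|Pe_j\|_{L^2}^2\le\Delta^{-\theta}$.

Since $Pe_j$ agrees with $e_j$ at the inputs, the function $\chi_S=\operatorname{Re}(\bar e_j\,Pe_j)$ equals one at every input. It has degree at most $2J$ in each variable, and $\|\chi_S\|_{L^2}^2\le\Delta^{-\theta}$.

Let $g$ be the product of all the $h_S$ and $\chi_S$ in the group. It interpolates $y$ and has block ranks at most one. Its factors involve disjoint variables, so

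$$\|g\|_{L^2}^2\le\Delta^{u-\theta v}\le1/\Delta.$$

*Step 4: choosing the group.* Put $a_m=\ln(\kappa_{m,0}/\kappa_{m,1})\ge0$. Jensen's inequality gives $\kappa_{m,j}\ge\kappa_{m,0}e^{-a_mj^2}$.

Choose the group in which the sum of the $a_m$ is smallest. That sum is at most $G^{-1}\sum_{m\in[M]}a_m$. Every Fourier mode $j$ of $g$ is supported on the group and has $j_m^2\le4J^2\le G$. Hence

$$\prod_m\kappa_{m,j_m}\ge e^{-\sum_ma_m}\prod_m\kappa_{m,0}=\Lambda .$$

By (2), $\|g\|\le\Delta^{-1/2}\Lambda^{-1/2}$, as required.

*Part 2.* We use very flat kernels, in the spirit of [6]. Take a balanced partition into $Q=\lceil L\rceil$ blocks, each of size at most $b=\lceil M/Q\rceil$. Let $V$ be the cone of trigonometric polynomials with block ranks at most two whose frequencies satisfy $\sum_{m\in\beta}j_m^2\le M$ in every block. It contains $w$.

The unit cubes centered at the admissible frequencies of a block lie in a ball of radius $\frac32\sqrt M$. By comparing volumes, their number is at most $(39M/b)^{b/2}=2^{(1+o(1))L}$. Counting as in (7) gives $\dim V\le2^{(1+o(1))L}$. So Lemma 4 applies, and there is a deterministic $C_0$ such that $C_X\le C_0$ with probability at least $0.99$.

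Take $\kappa_{m,j}=e^{-aj^2}$, and take $p=2$ and $R_\beta=2$ in (3). Problem (4) then minimizes $\|f\|$ over the interpolants with block ranks at most two. This set contains $w$. It is weakly closed, because the rank conditions are the vanishing of $3\times3$ minors. Hence solutions exist, and each satisfies $\|\hat f\|^2\le\|w\|^2=e^{aM}$.

Let $f'$ be obtained from $\hat f$ by deleting the inadmissible frequencies in each block. By (1), $f'\in V$. Every deleted mode has $|j|^2>M$, so the Cauchy–Schwarz inequality gives

$$\sup_x|\hat f(x)-f'(x)|\le\zeta(a):=\Big(\sum_{j\in\mathbb Z^M,\ |j|^2>M}e^{-a(|j|^2-M)}\Big)^{1/2}.$$

Thus $|f'(x_n)-w(x_n)|\le\zeta(a)$ for all $n$, and $\|\hat f-w\|_{L^2}\le(C_0+1)\zeta(a)$. Since $C_0$ does not depend on $a$ and $\zeta(a)\to0$ as $a\to\infty$, a large $a$ gives accuracy $\varepsilon$. □

### B.12 Proof of Theorem 4

Arrange $[M]$, the $k$ partitions and the singletons as the levels of a tree of depth $k+1$. The tree has $M$ leaves, so some node $\nu$ has at least $\mu$ children.

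Consider the partition formed by these children, together with $\nu^c$ if it is nonempty. Each $\beta\in\mathcal B$ lies within a child of $\nu$, lies within $\nu^c$, or contains $\nu$. In the last case $\beta^c\subseteq\nu^c$. So the partition is hidden from $\mathcal B$. After merging parts, Remark 1 gives the lower bounds.

For the converse, label the variables by distinct words in $[\mu]^{k+1}$, using at least two first letters. Partition them by their prefixes of lengths $1,\dots,k$. Every node then has at most $\mu$ children.

Suppose that $f\in\mathcal H$ has rank at most two at every $\beta\in\mathcal B$. The range of the unfolding at a node lies in the tensor product of the ranges at its children, and the factor spaces at the leaves have dimension two. So two spanning vectors at each internal node are specified by at most $2^{\mu+1}$ coefficients in terms of those at its children. The same holds for $f$ itself at the root.

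There are at most $(k+1)M$ internal nodes. The feasible cone therefore lies in a polynomial image of a space of dimension at most $(k+1)M2^{\mu+1}$. Lemma 4 completes the proof. □
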